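# Assigning All Cluster Configurations of a Multi-Agent System: Every Finite Lattice Is the Lattice of Equitable Partitions of a Regular Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster configurations supported by a regular network of identical agents are the equitable partitions of its graph. Existing designs ensure that one chosen configuration is among them. We prescribe the entire set. Take a family of partitions of $n\ge3$ agents that includes consensus, and replace each agent by $m\ge 2$ copies. We show that the family, together with the partition into singletons, is the set of equitable partitions of some graph if and only if it passes a linear-algebraic closure test. In that case every large even $m$ works, with a connected, regular, simple graph that has no symmetries. It follows that every finite lattice is the lattice of equitable partitions of a connected regular graph, and that any finite list of cluster proportions is the complete list of nontrivial configurations of one network. For generic first-order passive agents, these are exactly the steady-state configurations reachable by constant inputs. These graphs are dense. A second construction realizes every finite lattice with polynomially many nodes and maximum degree five, but without regularity or control of the cluster sizes.

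## I. Introduction

In cluster agreement, a multi-agent system (MAS) splits into groups, and the members of each group agree on a common value. Sharf and Zelazo [1] posed the associated design problem: given identical agents and a list of cluster sizes, find a graph that produces those clusters. Building on [2], they constructed graphs whose automorphism groups have orbits of the required sizes, and they bounded the number of edges needed. Fault tolerance was added in [3].

A graph usually supports many cluster configurations besides the intended one. Every subgroup of its automorphism group gives one, and others need no symmetry at all [4], [5]. They are described by the equitable, or balanced, partitions of the graph [6], [7], which form a lattice under refinement [8]. This lattice lists every pattern of agreement that the structure of the network can sustain. A designer may want it to contain a single nontrivial pattern, or a fixed menu of operating modes and nothing else. Including patterns is easy, since the complete graph supports all of them. The difficulty is to exclude the others.

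Earlier work computes and analyzes this lattice for a given network [5], [9], [10], [11]. To our knowledge, it has not been determined which lattices, or which families of partitions, can occur. We answer both questions, the second up to replication of the agents.

- Theorem 1 characterizes the families of partitions that are, after replication, exactly the non-discrete equitable partitions of a graph. The graph can always be taken simple, connected, regular and without symmetries.
- Theorem 2 shows that every finite lattice occurs for a connected regular graph. This is an analogue for cluster configurations of Frucht's theorem on automorphism groups [12]. The cluster proportions of the coarsest nontrivial configurations can be chosen freely.
- Theorem 3 realizes every finite lattice by a sparse graph of polynomial size, which need not be regular.

The method of [1] cannot give such results. If the orbit partition is the only nontrivial configuration, then all cluster sizes lie in $\{1,p\}$ for one prime $p$ (Remark 1).

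The proofs use several known tools: the decomposition of orthogonal designs into strata [13], random two-by-two matchings as in 2-lifts [14], the Littlewood–Offord inequality [15], and, for Theorem 3, the gadget of [16], which Grohe used to simulate logic gates [17].

Section II relates equitable partitions to steady-state clusters. Section III contains the main results and an example, and Section IV concludes.

*Notations.* Graphs are finite, undirected and simple. The adjacency matrix is $A$, and $\mathcal E$ is the node-by-edge incidence matrix of an orientation, with $+1$ at the head of each edge. The all-ones vector and matrix are $\mathbf 1$ and $J$. For a partition $P$ of a finite set, $U_P$ is the space of real functions that are constant on each class. It is closed under pointwise products and determines $P$. The partition into singletons is *discrete*, the one-class partition is *consensus*, and all others are *nontrivial*. A lattice has least element $\hat0$, greatest element $\hat1$ and meet $\wedge$.

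## II. Cluster Configurations in Networked Systems

### A. Diffusively Coupled Networks

We use the interconnection of [1], namely $\zeta=\mathcal E^Ty$ and $u=-\mathcal E\mu$. The agents and edge controllers are

$$\dot x_i=f(x_i)+u_i+w_i,\quad y_i=x_i,\qquad \mu_e=\mu_0+\gamma(\zeta_e),$$

where $w$ is a constant input and $\mu_0$ is a constant bias.

**Assumption 1.** The functions $f,\gamma:\mathbb R\to\mathbb R$ are $C^1$, $\sup f'<0$, $\gamma$ is odd, and $\gamma'>0$.

The agents are then output-strictly passive about each equilibrium, and the controllers are monotone. The closed loop is

$$\dot x_i=f(x_i)+v_i-\sum_{j\sim i}\gamma(x_i-x_j),\qquad v=w-\mu_0\mathcal E\mathbf 1. \tag{1}$$

It is the gradient flow of a strongly convex function, so all solutions converge to a unique steady state $\mathrm y$. The *cluster partition* of (1) is the partition into level sets of $\mathrm y$. The setting of [1] has $w=0$ and $\mu_0\ne0$.

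### B. Equitable Partitions

**Definition 1.** A partition $P$ of the nodes of $\mathcal G$ is *equitable* if any two nodes of the same class have equally many neighbors in every class. Equivalently, $AU_P\subseteq U_P$. The set of equitable partitions, ordered by refinement, is $\mathrm{Eq}(\mathcal G)$.

The discrete partition is always equitable, and so is the orbit partition of any group of automorphisms. The finest common coarsening of $P$ and $Q$ has the space $U_P\cap U_Q$. It is therefore equitable when $P$ and $Q$ are, and $\mathrm{Eq}(\mathcal G)$ is a lattice.

The next statement is a version for (1) of the rigid equilibrium theorem of [6]. Agents are compared in the distance $\sup|f-\tilde f|+\sup|f'-\tilde f'|$.

**Proposition 1.** *Let $\mathcal G$ be regular, let Assumption 1 hold, and fix $\gamma$ and $v$. Let $R$ be the coarsest equitable partition with $v\in U_R$. For an open and dense set of agents $f$, the cluster partition of (1) is $R$.*

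*Proof.* The flow preserves $U_R$, so $\mathrm y\in U_R$. Since $\mathrm y$ depends continuously on $f$, the agents with cluster partition $R$ form an open set.

For density, take any nonempty open set of agents and choose $f$ in it with the most clusters. Its cluster partition $P$ is then the same for all nearby agents. Replace $f$ by $f+t\phi$, where $\phi$ is $C^1$ with compact support, and differentiate the steady-state equation at $t=0$:

$$(\Delta+\Lambda)\mathrm y'=\phi(\mathrm y).$$

Here $\Delta=-\mathrm{diag}\,f'(\mathrm y_i)$, and $\Lambda$ is the Laplacian with weights $\gamma'(\mathrm y_i-\mathrm y_j)$. We have $\mathrm y'\in U_P$, while $\phi(\mathrm y)$ ranges over all of $U_P$. So the invertible matrix $\Delta+\Lambda$ preserves $U_P$. As $\Delta$ also does, so does $\Lambda$.

Apply $\Lambda$ to the indicator of a class $C$. The weight of an edge is positive and depends only on the classes of its ends. Hence all nodes of any other class have equally many neighbors in $C$. By regularity the same holds for the nodes of $C$, so $P$ is equitable. The steady-state equation now gives $v\in U_P$, so $P$ refines $R$. Since $\mathrm y\in U_R$, we get $P=R$. ∎

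Thus, for generic agents, a constant input always produces a member of $\mathrm{Eq}(\mathcal G)$. Each member is produced by any $v$ whose level sets are its classes.

## III. Assigning All Cluster Configurations in MAS

**Problem 1.** Given a family of cluster configurations, find a graph that supports these configurations and no others.

We allow each agent to be replaced by $m$ copies, which preserves all cluster proportions. Remark 2 shows that some such freedom is needed.

Let $\Omega$ be a set with $n$ elements, and let $\mathbb V=\Omega\times\mathbb Z_m$. The *fiber* of $\alpha\in\Omega$ is $V_\alpha=\{\alpha\}\times\mathbb Z_m$. The *replica* of a partition $P$ of $\Omega$ has the classes $C\times\mathbb Z_m$ for $C\in P$. For $\phi\in\mathbb R^\Omega$ we write $\tilde\phi(\alpha,z)=\phi(\alpha)$.

**Definition 2.** A graph on $\mathbb V$ *realizes* a family $\mathcal F$ of partitions of $\Omega$ if its equitable partitions are exactly the replicas of the members of $\mathcal F$ and the discrete partition of $\mathbb V$.

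**Definition 3.** Let $M$ be a real symmetric $n\times n$ matrix and let $\xi\in\mathbb R^\Omega$. The pair $(M,\xi)$ is *compatible* with $P$ if $MU_P\subseteq U_P$ and $\xi\perp U_P$. The *closure* $\overline{\mathcal F}$ consists of the partitions that are compatible with every pair compatible with all members of $\mathcal F$. We call $\mathcal F$ *closed* if $\overline{\mathcal F}=\mathcal F$.

In other words, $R\in\overline{\mathcal F}$ exactly when both of the following hold:

- $U_R\subseteq\sum_{P\in\mathcal F}U_P$;
- every symmetric matrix that preserves all $U_P$, $P\in\mathcal F$, also preserves $U_R$.

For a given $R$, this is decided by linear algebra over $\mathbb Q$.

**Theorem 1.** *Let $n\ge3$, and let $\mathcal F$ be a family of partitions of $\Omega$ that contains consensus. The following are equivalent.*

*i) $\mathcal F$ is closed.*

*ii) For some $m\ge2$, some graph realizes $\mathcal F$.*

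*iii) For every sufficiently large even $m$, $\mathcal F$ is realized by a connected regular graph with trivial automorphism group.*

*Proof.* Clearly iii) implies ii). Assume ii), and put $Y=\sum_{P\in\mathcal F}U_P$. The adjacency matrix preserves $\{\tilde\phi:\phi\in Y\}$, so it induces a linear map on $Y$. This map is self-adjoint, because $\phi\mapsto\tilde\phi$ multiplies inner products by $m$. Extend it by zero on $Y^\perp$ to a symmetric matrix $M$, which preserves every $U_P$ with $P\in\mathcal F$. If $R\in\overline{\mathcal F}$, then $U_R\subseteq Y$ and $MU_R\subseteq U_R$. So the replica of $R$ is equitable. It is not discrete, hence $R\in\mathcal F$. This proves i).

We now assume i) and prove iii) in five steps.

**Step 1: choice of a pair.** The pairs compatible with all of $\mathcal F$ form a vector space defined over $\mathbb Q$. For each $R\notin\mathcal F$, those also compatible with $R$ form a proper subspace. Finitely many proper subspaces cannot contain all rational points. After scaling, we obtain a pair $(M,\xi)$ with even integer entries that is compatible with the members of $\mathcal F$ and with no other partition.

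Fix $\alpha_0\in\Omega$ and an even integer $c\ge\max|M_{\alpha\alpha}|+\max|\xi_\alpha|$. Put $K=\max|M_{\alpha\beta}|+\max|\xi_\alpha|$. None of these depends on $m$, and all asymptotic notation below refers to $m\to\infty$.

**Step 2: a random graph.** Each fiber has two pairings. Type 0 consists of the pairs of positions $\{z,z+1\}$ with $z$ even, and type 1 of those with $z$ odd. Every pair contains one even and one odd position. For each $\beta$, assign types $\tau(\alpha,\beta)$ to the elements $\alpha\ne\beta$ so that both types occur. This is possible because $n\ge3$.

To join two distinct fibers $V_\alpha$ and $V_\beta$, pair $V_\beta$ by the type $\tau(\alpha,\beta)$ and $V_\alpha$ by the type $\tau(\beta,\alpha)$. Number the pairs on each side by $\mathbb Z_{m/2}$. A *cell* consists of one pair from each side. The cells whose two numbers have a given difference form a *band*. Each pair lies in exactly one cell of each of the $m/2$ bands. Place edges as follows.

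I) In each cell of $|M_{\alpha\beta}|$ bands, put all four edges if $M_{\alpha\beta}>0$, and no edges if $M_{\alpha\beta}<0$.

II) If one of the two fibers is $V_{\alpha_0}$, say $\alpha=\alpha_0$, use $|\xi_\beta|$ further bands. In each of their cells, join both nodes in $V_\beta$ to a single node in $V_{\alpha_0}$. Use the even node if $\xi_\beta>0$ and the odd node if $\xi_\beta<0$.

III) Call all remaining cells *free*. In each free cell put one of the two perfect matchings, by an independent fair coin.

At most $K$ bands between two fibers are not free. Finally, define $\eta(\alpha_0,z)=(-1)^z$, and $\eta=0$ on the other fibers.

IV) Inside each $V_\alpha$, put one circulant graph on the even positions and one on the odd positions, so that the node $(\alpha,z)$ has degree $c+M_{\alpha\alpha}+\eta(\alpha,z)\xi_\alpha$. These degrees are even, nonnegative and independent of $m$, so this is possible for large $m$.

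Whatever the coins show, the node $(\alpha,z)$ has $m/2+M_{\alpha\beta}+\eta(\alpha,z)\xi_\beta$ neighbors in $V_\beta$ for $\beta\ne\alpha$. Therefore

$$A\tilde\phi=\widetilde{B\phi}+\langle\xi,\phi\rangle\,\eta,\qquad B=\tfrac m2(J-I)+cI+M. \tag{2}$$

The matrices $I$ and $J$ preserve every $U_R$, and $\eta$ is not constant on fibers. By (2), the replica of $R$ is equitable exactly when $(M,\xi)$ is compatible with $R$, that is, when $R\in\mathcal F$. Taking $R$ to be consensus shows that the graph is regular.

Call a partition of $\mathbb V$ *bad* if it is neither discrete nor a replica. We show that with probability $1-o(1)$ no bad partition is equitable.

**Step 3: one bad partition.** Fix a bad partition $P$. Let $C(u)$ be the class of the node $u$, and let $d(u)\in\mathbb R^P$ list the numbers of neighbors of $u$ in the classes. To a pair $\{p,p'\}$ associate the vector $\delta=e_{C(p)}-e_{C(p')}\in\mathbb R^P$, and call the pair *split* if $\delta\ne0$. Let $D_\alpha$ be the number of nodes of $V_\alpha$ that lie in non-singleton classes.

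Fix $\alpha\ne\beta$, and use the pairings with which $V_\alpha$ and $V_\beta$ were joined. A *couple* is an ordered pair $(u,u')$ of distinct nodes of one class, with $u\in V_\alpha$. A non-singleton class with $j\ge1$ nodes in $V_\alpha$ contains at least $j/3$ disjoint couples. This gives at least $D_\alpha/3$ disjoint couples in total. Each of them shares a pair of $V_\alpha$ with at most two others. So we can keep at least $D_\alpha/9$ couples such that no pair of $V_\alpha$ meets two of them.

Let $T$ be a set of pairs of $V_\beta$, and take $q$ of the kept couples, none of which meets a pair in $T$. For each of these couples $(u,u')$, leave unexposed the free cells formed by the pair containing $u$ and the pairs in $T$. Condition on all other coins. Then

$$d(u)-d(u')=\text{constant}+\kappa\sum\pm\,\delta. \tag{3}$$

The sum runs over the unexposed cells of this couple, and the signs are independent and fair. The factor $\kappa$ is $1$ if $u'$ is paired with $u$, and $1/2$ otherwise. Different couples depend on disjoint sets of coins.

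If $P$ is equitable, then (3) vanishes for every couple. Hence

$$\Pr[P\text{ is equitable}]\le\rho^{\,q}, \tag{4}$$

where $\rho$ is any common bound on the probability that a sum in (3) takes a given value. We use two such bounds.

- If each sum contains $j$ linearly independent vectors, we may take $\rho=2^{-j}$.
- If each sum contains $j$ nonzero vectors, we may take $\rho=j^{-1/2}$. To see this, project onto a line on which none of them vanishes. Erdős's inequality [15] says that a sum of $j$ nonzero reals with independent fair signs takes any given value with probability at most $2^{-j}\binom{j}{\lfloor j/2\rfloor}\le j^{-1/2}$.

**Step 4: all bad partitions.** Put $N=nm$ and $D=\sum_\alpha D_\alpha$. Since $P$ is not discrete, $D\ge2$.

*Case A: some fiber has $D_\beta\le m/4$.* Choose $\alpha$ with the largest $D_\alpha$, so that $D_\alpha\ge D/n$. We may take $\beta\ne\alpha$, because if $D_\alpha\le m/4$ then every fiber qualifies. Let $T$ consist of the pairs of $V_\beta$ in which both nodes are singleton classes. There are at least $m/4$ such pairs. No couple meets them, and their vectors $\delta$ are linearly independent. By (4),

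$$\Pr[P\text{ is equitable}]\le2^{-(m/4-K)D/(9n)}.$$

There are at most $N^{2D}$ partitions with a given $D$. The sum over all $D\ge2$ tends to zero.

*Case B: every fiber has $D_\alpha>m/4$.* Let $T$ be any set of at most $\sqrt m$ pairs of one type in one fiber $V_\beta$. Choose $\alpha$ so that $\tau(\alpha,\beta)$ is this type. Of the at least $m/36$ kept couples, at most $2|T|$ meet a pair in $T$. For at most $K|T|$ of them, the pair containing $u$ forms a non-free cell with a pair in $T$. Discard both kinds. For large $m$, (4) then holds with $q\ge m/40$, and each sum in (3) runs over all of $T$.

Let $s$ be the number of classes of $P$. Let $t$ be the number of split pairs, counting both types and all fibers. Since $P$ is not a replica, $t\ge1$. There are three subcases.

1. *$t\le m/\log^2m$.* The split pairs cut the fibers into at most $t+n$ arcs, and $P$ is constant on each arc. So there are at most $N^{2t+n}$ such partitions for each $t$, and $e^{O(m/\log m)}$ in all. Let $T$ be a single split pair. The probability in (4) is at most $2^{-m/40}$.

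2. *$t>m/\log^2m$ and $s\le\log^2m$.* There are at most $(\log^2m)^N=e^{O(m\log\log m)}$ such partitions. Some pairing of some fiber has at least $t/(2n)$ split pairs. Let $T$ consist of $\lfloor\sqrt m\rfloor$ of them. The probability in (4) is at most $\lfloor\sqrt m\rfloor^{-m/80}$.

3. *$s>\log^2m$.* There are at most $N^N=e^{O(m\log m)}$ such partitions. Some fiber meets $s'\ge s/n$ classes. Its pairs of both types form a cycle through the fiber, so their vectors $\delta$ span a space of dimension $s'-1$. One type therefore supplies at least $(s'-1)/2$ independent vectors. Let $T$ consist of $\lfloor\log^2m/(3n)\rfloor$ pairs with independent vectors. The probability in (4) is at most $2^{-|T|m/40}$.

In each subcase, the number of partitions times the probability tends to zero. So with probability $1-o(1)$ the graph realizes $\mathcal F$. Fix such a graph.

**Step 5: connectivity and symmetry.** Suppose that the graph is disconnected. As it is regular, one component and its complement form an equitable partition with two classes. This partition is a replica. That is impossible, since any two fibers are joined by edges.

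Suppose that the graph has a nontrivial automorphism. Then it has one of prime order $p$. Its orbits form a non-discrete equitable partition, which is a replica. The orbit sizes are then multiples of the even number $m\ge4$. But they all lie in $\{1,p\}$, a contradiction. ∎

Algorithm 1 summarizes the construction.

> **Algorithm 1.** Building a graph with prescribed cluster configurations
>
> **Input:** A closed family $\mathcal F$ on $\Omega$ that contains consensus, with $|\Omega|\ge3$, and a large even $m$.
>
> **Output:** A regular graph that realizes $\mathcal F$ with probability $1-o(1)$.
>
> 1. Solve the linear equations for the pairs $(M,\xi)$ compatible with $\mathcal F$.
> 2. Pick a solution with even integer entries that is compatible with no other partition.
> 3. Join every two fibers by rules I)–III).
> 4. Add the edges inside the fibers by rule IV), and return the graph.

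**Remark 1.** Symmetry is a poor tool for Problem 1. Suppose that the orbit partition $Q$ of $\mathrm{Aut}(\mathcal G)$ is nontrivial and is the only nontrivial equitable partition. An automorphism of prime order $p$ has a non-discrete orbit partition that refines $Q$, and so equals $Q$. Hence all cluster sizes lie in $\{1,p\}$.

**Remark 2.** Replication cannot be dropped. Let a connected graph have an equitable partition into two classes of coprime sizes $r_1,r_2\ge2$. By the counting argument of [1], at least $\mathrm{lcm}(r_1,r_2)=r_1r_2$ edges join the classes, so all possible edges between them are present. Breaking the first class into singletons then gives a second nontrivial equitable partition.

We next show that closedness places no restriction on the order structure of the configurations.

**Theorem 2.** *Every finite lattice $L$ is isomorphic to $\mathrm{Eq}(\mathcal G)$ for a connected regular graph $\mathcal G$ with trivial automorphism group. Moreover, for each maximal element $b\ne\hat0$ of $L\setminus\{\hat1\}$, one may prescribe a list of at least two positive integers. The cluster sizes of the configuration corresponding to $b$ are then proportional to that list.*

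*Proof.* If $|L|=1$, take a single node. Otherwise let $L^\circ=L\setminus\{\hat0,\hat1\}$. For each $b\in L^\circ$, choose a finite set $X_b$ and a partition $Q_b$ of it with at least two classes. For maximal $b$, give the classes the prescribed sizes. Put

$$\Omega=\{1,2,3\}\times\prod_{b\in L^\circ}X_b.$$

The first factor only ensures that $|\Omega|\ge3$. For $a\ne\hat0$, define a partition $P_a$ of $\Omega$. Two points are in the same class if their $b$-th coordinates lie in the same class of $Q_b$ for all $b\in L^\circ$ with $b\ge a$. Then $P_{\hat1}$ is consensus. For maximal $b$, the class sizes of $P_b$ are proportional to those of $Q_b$. We show that $\mathcal F=\{P_a:a\ne\hat0\}$ is closed.

Let $Y_b\ne0$ be the space of mean-zero functions on $\Omega$ that depend only on the $Q_b$-class of the $b$-th coordinate. For $S\subseteq L^\circ$, let $Y_S$ be spanned by the products of one function from each $Y_b$, $b\in S$. The space $Y_\emptyset$ consists of the constants. The spaces $Y_S$ are nonzero and mutually orthogonal. Define

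$$W_a=\bigoplus_{\wedge S=a}Y_S,$$

with $\wedge\emptyset=\hat1$. For $a\ne\hat0$ we have $W_a\neq 0$. Every element of $S$ is at least $a$ exactly when $\wedge S\ge a$, so

$$U_{P_a}=\bigoplus_{b\ge a}W_b. \tag{5}$$

Let $R\in\overline{\mathcal F}$. By (5), $U_R\subseteq\bigoplus_{a\ne\hat0}W_a$. Also by (5), any symmetric matrix that maps one $W_a$ to itself and vanishes on $W_a^\perp$ preserves the spaces of all members of $\mathcal F$. It therefore preserves $U_R$. Such matrices can send a vector with nonzero projection on $W_a$ to any vector of $W_a$. Thus $U_R$ either contains $W_a$ or is orthogonal to it, and

$$U_R=\bigoplus_{a\in F}W_a$$

for some $F\subseteq L\setminus\{\hat0\}$ with $\hat1\in F$.

Now we use that $U_R$ is closed under products. Pick a nonzero $h_b\in Y_b$ for each $b\in L^\circ$.

- Let $a,b\in F\cap L^\circ$ be distinct. The nonzero function $h_ah_b$ lies in $U_R$ and in $W_{a\wedge b}$. Hence $a\wedge b\in F$.
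- Let $a\in F$ and $b\in L^\circ$ with $b>a$. Both $h_a$ and $h_ah_b$ lie in $W_a$, so $h_a^2h_b\in U_R$. Since $\langle h_a^2h_b,h_b\rangle>0$, the space $U_R$ is not orthogonal to $W_b$. Hence $b\in F$.

So $F$ is closed under meets and is closed upwards. It equals $\{b:b\ge a\}$ for $a=\wedge F\ne\hat0$, and $R=P_a$ by (5). This shows that $\mathcal F$ is closed.

Theorem 1 now gives a graph that realizes $\mathcal F$. By (5), $P_a$ refines $P_b$ exactly when $a\le b$. Sending each $a\ne\hat0$ to the replica of $P_a$, and $\hat0$ to the discrete partition, is the required isomorphism. ∎

**Remark 3.** The answer appears to change when the inputs of a node are distinguishable. In a homogeneous network with one input of each type per node [11], the inputs are given by maps of the node set to itself. The balanced partitions are then the congruences of a finite unary algebra. The preprint [18] gives a finite lattice that is not the congruence lattice of any finite algebra. Granting that result, this lattice occurs for no such network, although it occurs for a regular graph by Theorem 2. None of our proofs uses [18].

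The first corollary strengthens the assignment problem of [1], for cluster proportions, to several configurations with no unwanted ones.

**Corollary 1.** *Let $r^{(1)},\dots,r^{(\ell)}$ be lists of positive integers, each with at least two entries. Some connected regular graph has exactly $\ell$ nontrivial equitable partitions, and the cluster sizes of the $j$-th are proportional to $r^{(j)}$.*

*Proof.* Apply Theorem 2 to the lattice in which $L^\circ$ consists of $\ell$ incomparable elements. ∎

If auxiliary agents are allowed, cluster membership can be prescribed with no closure condition.

**Corollary 2.** *Let $\mathcal H$ be any family of partitions of a finite set $X$ that contains consensus and the discrete partition. Some connected regular graph has $X$ among its nodes, and the restrictions to $X$ of its equitable partitions are exactly the members of $\mathcal H$.*

*Proof.* Let $L^\circ$ consist of one element $b$ for each nontrivial member $Q_b$ of $\mathcal H$, with these elements incomparable. Take $X_b=X$ in the proof of Theorem 2. Identify $x\in X$ with a node in the fiber of $(1,x,\dots,x)$, using distinct nodes for distinct $x$. The replica of $P_b$ restricts to $Q_b$, and the two trivial partitions restrict to the trivial ones. ∎

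The configurations can also be selected without external inputs, in the setting of [1].

**Corollary 3.** *Let $\mathcal F$ be a closed family as in Theorem 1. Let $\mathcal G$ be the graph constructed in its proof, with $m$ a sufficiently large multiple of four. Let Assumption 1 hold, with $\gamma$ fixed, $w=0$ and $\mu_0\ne0$. For an open and dense set of agents $f$, both of the following hold.*

*i) For every orientation of $\mathcal G$, the cluster partition of (1) is discrete or is the replica of a member of $\mathcal F$.*

*ii) The replica of each member of $\mathcal F$ is the cluster partition for some orientation.*

*Proof.* There are finitely many orientations, so Proposition 1 holds for all of them on one open and dense set. This gives i).

For ii), let $P\in\mathcal F$, and choose an integer-valued $\phi\in\mathbb R^\Omega$ whose level sets are the classes of $P$. Each free band is a perfect matching between two fibers. Whenever $\phi_\alpha>\phi_\beta$, orient $2(\phi_\alpha-\phi_\beta)$ free bands between $V_\alpha$ and $V_\beta$ with their heads in $V_\alpha$.

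By (2), the degree of $\mathcal G$ is even. So the edges not yet oriented form a graph with even degrees, and we give it an Eulerian orientation. On $V_\alpha$, the vector $\mathcal E\mathbf 1$ now equals $2n\phi_\alpha-2\sum_\beta\phi_\beta$. The level sets of $v=-\mu_0\mathcal E\mathbf 1$ therefore form the replica of $P$, and Proposition 1 applies. ∎

The graphs above have degree about $(n-1)m/2$, and we have not bounded the required $m$. If regularity and the cluster sizes are given up, a small sparse graph suffices. Proposition 1 does not apply to it, but its equitable partitions are still the invariant patterns under adjacency coupling [5].

**Theorem 3.** *Every finite lattice $L$ is isomorphic to $\mathrm{Eq}(\mathcal G)$ for a connected graph with $O(|L|^4)$ nodes and maximum degree at most five.*

*Proof.* For $|L|\le2$, take a single node or a single edge. Otherwise, form one triple $(a,b,a\wedge b)$ for each unordered pair of distinct elements $a,b\ne\hat1$.

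For each entry of each triple, create a *switch*, consisting of two nodes named $+1$ and $-1$. Arrange the switches of each lattice element in a row, and join the equally named nodes of consecutive switches. For each triple, add four nodes $(x,y)\in\{\pm1\}^2$. Join $(x,y)$ to node $x$ of the first switch, node $y$ of the second and node $xy$ of the third. Give each switch and each quadruple its own color. The graph is connected, and its degrees lie between two and four.

Consider an equitable partition $P$ that refines the coloring. The space $U_P$ is the direct sum of its restrictions to the colors, and it is preserved by each block of $A$ between two colors. So $P$ separates the two nodes of either all switches of an element or none. Let $F$ be the set of elements whose switches are separated.

On mean-zero functions of a quadruple, passing to one of its switches and back is twice the orthogonal projection onto $x$, $y$ or $xy$. Hence the restriction of $U_P$ to the quadruple is spanned by $1$ and those of $x,y,xy$ whose switches are separated. This span is closed under products unless exactly two of the three switches are separated. Conversely, any choice of $F$ that avoids this situation defines an equitable partition.

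So these equitable partitions correspond bijectively to the sets $F$ that never contain exactly two entries of a triple, counted with repetition. The triple $(a,b,a\wedge b)$ makes such a set closed under meets. For $a<b$, the triple $(a,b,a)$ makes it closed upwards within $L\setminus\{\hat1\}$. Conversely, every set $\{b\ne\hat1:b\ge a\}$ satisfies the condition. The equitable refinements of the coloring therefore form a lattice isomorphic to $L$.

It remains to remove the colors. Number them $1,2,\dots$, and attach a path of $j$ new nodes to each node of color $j$. The old nodes are exactly those of degree at least three. Thus the distance to the old nodes is constant on each class of any equitable partition. A node at distance $i\ge1$ has exactly one neighbor at distance $i-1$, and every node has at most one neighbor at the next larger distance.

It follows that two nodes at equal distance are equivalent exactly when the roots of their paths are, and that equivalent roots have the same color. So restriction to the old nodes is an isomorphism onto the lattice of equitable refinements of the coloring. There are $O(|L|^2)$ old nodes and colors, which gives the bound. ∎

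**Example 1.** Let $\Omega=\{1,2,3,4\}$, and let $\mathcal F$ consist of consensus and the two bisections $12|34$ and $13|24$. Put $x=(1,1,-1,-1)$ and $y=(1,-1,1,-1)$, and take $M=0$ and $\xi=2xy$.

A partition $R$ compatible with this pair has $U_R\subseteq\mathrm{span}\{\mathbf 1,x,y\}$. The square of $c_1x+c_2y$ lies in this span only if $c_1c_2=0$. So the compatible partitions are exactly the members of $\mathcal F$, and $\mathcal F$ is closed. For large even $m$, Algorithm 1 gives a regular network on $4m$ nodes that can be halved in exactly two ways and has no other nontrivial configuration. In particular, it does not support the common refinement of the two bisections into quarters.

Now add the partition $1|2|3|4$ to $\mathcal F$. A symmetric matrix that preserves $\mathrm{span}\{\mathbf 1,x\}$ and $\mathrm{span}\{\mathbf 1,y\}$ also preserves $\mathrm{span}\{\mathbf 1,xy\}$. So the closure contains the third bisection $14|23$. By Theorem 1, no graph of any size realizes the enlarged family unless this bisection is added too.

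## IV. Conclusions

We considered the design of the whole set of cluster configurations of a homogeneous network. Up to replication of the agents, a linear closure condition is the only obstruction, and no symmetry is needed. Every finite lattice, and every finite list of cluster proportions, occurs for a connected regular graph. For generic first-order passive agents, constant inputs or edge orientations select among the designed configurations. The regular graphs we construct are dense. It remains open whether Theorem 1 holds with a degree bounded independently of $m$, and how small $m$ can be.

## References

[1] M. Sharf and D. Zelazo, "Cluster assignment in multi-agent systems," *Proc. Asian Control Conference*, 2022, arXiv:2203.06642.

[2] M. Sharf and D. Zelazo, "Symmetry-induced clustering in multi-agent systems using network optimization and passivity," 2019, arXiv:1902.03410.

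[3] M. Sharf and D. Zelazo, "Cluster assignment in multi-agent systems: Sparsity bounds and fault tolerance," arXiv:2211.01316.

[4] A. B. Siddique, L. Pecora, J. D. Hart, and F. Sorrentino, "Symmetry- and input-cluster synchronization in networks," arXiv:1804.01462.

[5] J. M. Neuberger, N. Sieben, and J. W. Swift, "Invariant synchrony subspaces of sets of matrices," arXiv:1908.05797.

[6] M. Golubitsky, I. Stewart, and A. Török, "Patterns of synchrony in coupled cell networks with multiple arrows," *SIAM J. Appl. Dyn. Syst.*, vol. 4, 2005.

[7] M. T. Schaub, N. O'Clery, Y. N. Billeh, J.-C. Delvenne, R. Lambiotte, and M. Barahona, "Graph partitions and cluster synchronization in networks of oscillators," *Chaos*, vol. 26, 2016.

[8] I. Stewart, "The lattice of balanced equivalence relations of a coupled cell network," *Math. Proc. Cambridge Philos. Soc.*, vol. 143, 2007.

[9] H. Kamei and P. J. A. Cock, "Computation of balanced equivalence relations and their lattice for a coupled cell network," arXiv:1211.6334.

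[10] H. Kamei and H. Ruan, "Reduced lattices of synchrony subspaces and their indices," arXiv:2007.07414.

[11] M. A. D. Aguiar, "Networks with asymmetric inputs: Lattice of synchrony subspaces," arXiv:1706.03977.

[12] R. Frucht, "Herstellung von Graphen mit vorgegebener abstrakter Gruppe," *Compositio Math.*, vol. 6, 1939.

[13] T. Tjur, "Analysis of variance models in orthogonal designs," *Int. Statist. Rev.*, vol. 52, 1984.

[14] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, 2006.

[15] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[16] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, 1992.

[17] M. Grohe, "Equivalence in finite-variable logics is complete for polynomial time," *Combinatorica*, vol. 19, 1999.

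[18] OpenAI, "A negative solution to the finite lattice representation problem," preprint, github.com/openai/math, 2026.
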